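\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\tp}{^{\mathrm T}}

\begin{document}

\title{Almost Sure Global Attitude Stabilization of a Triaxial Spacecraft with Open-loop Magnetic Dipole Moment and a Passive Damper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Magnetic attitude control laws interrupt actuation in order to measure the geomagnetic field, and they normally need attitude sensors as well. We show that no measurement is needed if the spacecraft carries a passive spherical viscous damper. The coils replay a small multiple of the field that would be seen at the target attitude, and their polarity is reversed at rare random times. We assume that the principal moments of inertia are distinct, that no other external torque acts, and that the field along the orbit is a known finite sum of sinusoids not confined to a fixed or uniformly turning plane. Then, from every initial attitude and angular rate, the spacecraft converges with probability one to rest at the prescribed inertial attitude. For the tilted dipole model the field condition holds on every circular low orbit. One variant of the law needs no knowledge of the inertia or of the damper. Another is piecewise-constant and achieves practical stabilization, with high probability, from bounded sets of initial states. No explicit bound on the acquisition time is obtained.
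\end{abstract}

\section{Introduction}

Magnetorquers are among the simplest attitude actuators available to a satellite in low Earth orbit. Their torque is always orthogonal to the geomagnetic field, but the field turns along the orbit, and this makes the attitude controllable \cite{bhat}. Three-axis stabilizing laws which feed back the attitude, with or without the attitude rate, are given in \cite{la04,la05,celani_aa}. The B-dot law \cite{stickler} needs only a magnetometer, but it serves for detumbling and does not select an attitude. A permanent magnet with passive damping needs no sensor, but it only aligns one body axis with the local field \cite{munin}.

Measuring has a cost, since active coils corrupt the magnetometer. Celani \cite{celani} models the resulting alternation of measurement and actuation by a piecewise-constant dipole moment. He proves local exponential stability for a state feedback and an output feedback when the gain and the sampling period are small enough. This raises the question of how much measurement three-axis magnetic stabilization really requires.

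We prove that, in the presence of a passive internal damper, it requires none. The law that we study is
\[
m_{coils}(t)=\epsilon\, s(t)\,B^i(t),
\]
where $B^i(t)$ is computed from a clock, the orbit and a field model, and $s(t)=\pm1$ is a random signal generated independently of the motion. Suppose that the principal moments are distinct, that there are no other external torques, and that the field is known and satisfies Assumption \ref{ass} below. For small $\epsilon$ and rare reversals, \emph{every} initial state then converges to the target with probability one (Theorem \ref{main}). Neither device could achieve this alone: the damper conserves angular momentum, and an open-loop magnetic torque conserves phase volume.

Several ingredients have a history. A dipole proportional to the desired field provides the restoring term in electrodynamic attitude control \cite{tikhonov}, where it is accompanied by a Lorentz torque and by damping terms that depend on the angular rate. The damper model is classical \cite{rahn}. Orienting an object without sensors is studied in robotics for planar parts in a tilting tray \cite{erdmann}, and random action sequences were tested for that task in \cite{mannam}. Our final probabilistic step follows Bena\"im and Strickler \cite[Theorem 3.1]{benaim}. They show that a randomly switched system on a compact set converges to a common equilibrium which is locally attracting and reachable from everywhere. The main work here is to prove these two properties for the spacecraft, and to replace compactness by showing that arbitrarily fast spins lose energy.

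\subsection{Notations}
Symbol $\|\cdot\|$ denotes the Euclidean norm, $I$ the identity matrix, and $a^\times$ the matrix such that $a^\times b=a\times b$. A \emph{half-turn} is a rotation by $\pi$, that is, a matrix $2kk\tp-I$ with $\|k\|=1$. Probability is denoted by $\mathbb P$, and $C$ denotes positive constants whose value may change.

\section{Modeling and control algorithm}

We use the inertial frame $\mathcal F_i$ and the body frame $\mathcal F_b$ of \cite{celani}. Let $R\in SO(3)$ transform body components into inertial components. The objective is $R=I$. Since the body axes need not be principal, this covers every inertial target attitude.

The spacecraft contains a sphere with moment of inertia $j$, coupled to the main body by viscous friction with coefficient $c$. Let $\omega$ and $\omega_d$ be the absolute angular rates of body and sphere, resolved in $\mathcal F_b$. Let $b(t)=B^i(t)$ be the geomagnetic field resolved in $\mathcal F_i$. Then
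\begin{equation}\label{plant}
\begin{aligned}
\dot R&=R\,\omega^\times,\\
J\dot\omega&=-\omega\times J\omega-c(\omega-\omega_d)+m_{coils}\times R\tp b(t),\\
j\dot\omega_d&=-j\,\omega\times\omega_d+c(\omega-\omega_d).
\end{aligned}
\end{equation}
For $c=0$ the first two equations are the model of \cite{celani}. We call the parameters $(J,j,c)$ \emph{admissible} if $j>0$, $c>0$, and $J$ is symmetric positive definite with three distinct eigenvalues.

\begin{assumption}\label{ass}
The field $b(t)$ is a constant plus a finite sum of sinusoids. There are no $\sigma\in\mathbb R$ and orthonormal vectors $k_1,k_2$ such that
\begin{equation}\label{plane}
(k_1\cos\sigma t+k_2\sin\sigma t)\cdot b(t)=0\quad\text{for all }t.
\end{equation}
\end{assumption}

The case $\sigma=0$ says that $b$ does not lie in a fixed plane through the origin. The assumption is checked for the dipole models in Section \ref{case}.

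Choosing a basis of the additive group generated by the frequencies, we can write $b(t)=\beta(\phi(t))$ with $\phi(t)=\phi(0)+\varpi t$. Here $\beta$ is a trigonometric polynomial on a torus $\mathbb T$ and the entries of $\varpi$ are rationally independent, so every forward trajectory of $\phi$ is dense in $\mathbb T$. If (\ref{plane}) held for one initial phase, then translating time and passing to the limit would give such an identity for every initial phase. Hence Assumption \ref{ass} holds for all $\phi(0)\in\mathbb T$, and we let $\phi(0)$ be arbitrary. We often use the fact that a product of analytic functions of $t$ vanishes on an interval only if one factor vanishes identically.

The control law is
\begin{equation}\label{law}
m_{coils}(t)=\epsilon\,s(t)\,b(t),
\end{equation}
where $s(t)\in\{1,-1\}$ is a Markov chain that jumps from $1$ to $-1$ at rate $\eta$ and from $-1$ to $1$ at rate $\eta_0$. Thus the \emph{inertial} components of the field are used as the \emph{body} components of the dipole moment.

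For the analysis we allow any dipole $m_{coils}=a(t)b(t)$ with $a$ scalar, and we use the inertial vectors
\[
w=R\omega,\qquad v=R\omega_d,\qquad z=w-v,\qquad h=RJR\tp w,\qquad L=h+jv.
\]
System (\ref{plant}) becomes
\begin{equation}\label{inertial}
\dot R=w^\times R,\qquad \dot h=af-cz,\qquad j\dot v=cz,\qquad\text{where } f=Rb\times b.
\end{equation}
Let $E=\frac12h\cdot w+\frac12j\|v\|^2$ be the kinetic energy, and let $u(t,R)=b\tp Rb$. Then
\begin{equation}\label{balance}
\dot L=af,\qquad \dot E=a\,w\cdot f-c\|z\|^2,\qquad w\cdot f=\dot u-\partial_tu.
\end{equation}
For bounded $a$, the quantity $\sqrt E$ grows at most linearly, so solutions exist for all $t\ge0$. The state is $x=(R,w,v)$, and the \emph{target} $(I,0,0)$ is an equilibrium for every $a$. We set $d(x)=(\vartheta^2+\|w\|^2+\|v\|^2)^{1/2}$, where $\vartheta\in[0,\pi]$ is the rotation angle of $R$.

For $s=1$ the torque derives from the potential $-\epsilon u$, whose time average is smallest at $R=I$. The potential depends on time, however, so it may sustain rotations locked to the field, as in spin-orbit resonance \cite{goldreich}. The purpose of the reversals is to disturb every unwanted motion while leaving the target at rest.

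\section{Open-loop Design}

Throughout this section Assumption \ref{ass} holds, unless the contrary is stated, and $\mathcal P$ is a compact set of admissible parameters. We first study constant polarity, near the target and at high rates. We then show that the scalar input $a$ can bring every state close to the target.

\begin{proposition}\label{local}
There exist $\epsilon^*>0$ and $\alpha>0$ with the following property. For each $0<\epsilon\le\epsilon^*$ there are positive constants $c_1,c_2,\alpha',r_0$ such that every $(J,j,c)\in\mathcal P$ admits a function $V(\phi,x)$ which, for $d(x)\le r_0$, satisfies
\[
c_1d^2\le V\le c_2d^2,\qquad \dot V\le-\alpha\epsilon V\ \text{ if }a=\epsilon,\qquad \dot V\le\alpha'V\ \text{ if }a=-\epsilon.
\]
The function $V$ is a quadratic form in $(\theta,w,v)$, where $R=\exp\theta^\times$.
\end{proposition}

\begin{IEEEproof}
Let $\Gamma=\|b\|^2I-bb\tp$. Its mean $\bar\Gamma$ is positive definite, because $b$ does not lie on a fixed line. Let $\Gamma_1$ be the zero-mean trigonometric polynomial with $\dot\Gamma_1=\Gamma-\bar\Gamma$. Introduce the positive definite matrices
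\[
J_*=J+jI,\qquad A=\frac cjJ^{-1}J_*,\qquad D=\frac{j^2}{c}J_*^{-2}.
\]
For $a=\epsilon$, the linearization of (\ref{inertial}) at the target is
\[
\dot\theta=J_*^{-1}(L+jz),\qquad \dot L=-\epsilon\Gamma\theta,\qquad \dot z=-Az-\epsilon J^{-1}\Gamma\theta .
\]
Since $DJA=jJ_*^{-1}$, the variable $\psi=\theta+DJz$ satisfies $\dot\psi=J_*^{-1}L-\epsilon D\Gamma\theta$. Put $\mu=\sqrt\epsilon$, $p=L/\mu+\mu\Gamma_1\psi$ and $\zeta=z/\mu$. With all bounds uniform on $\mathbb T\times\mathcal P$, we obtain
\begin{align*}
\dot\psi&=\mu J_*^{-1}p-\mu^2(D\Gamma+J_*^{-1}\Gamma_1)\psi+O(\mu^3)\zeta,\\
\dot p&=-\mu\bar\Gamma\psi+\mu^2\Gamma_1J_*^{-1}p+O(\mu^3)\psi+O(\mu^2)\zeta,\\
\dot\zeta&=-A\zeta+O(\mu)\psi+O(\mu^2)\zeta .
\end{align*}
Let $A_2$ be the matrix multiplying $\mu^2(\psi,p)$ in the first two equations. Its mean is $\bar A_2=\mathrm{diag}(-D\bar\Gamma,0)$. Let $M$ be a trigonometric polynomial with $\dot M=A_2-\bar A_2$, and set $y=(y_1,y_2)=(I-\mu^2M)(\psi,p)$. Up to terms $O(\mu^3)y+O(\mu^2)\zeta$,
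\begin{equation}\label{average}
\dot y_1=\mu J_*^{-1}y_2-\mu^2D\bar\Gamma y_1,\qquad \dot y_2=-\mu\bar\Gamma y_1 .
\end{equation}
Fix $\kappa>0$ such that $2\kappa\bar\Gamma\le\bar\Gamma D\bar\Gamma$ on $\mathcal P$, and let
\[
V=\tfrac12y_1\tp\bar\Gamma y_1+\tfrac12y_2\tp J_*^{-1}y_2-\kappa\mu\,y_1\cdot y_2+\tfrac12\mu\|\zeta\|^2 .
\]
This is positive definite for small $\mu$. Along the linearization,
\[
\dot V\le-\kappa\mu^2\big(y_1\tp\bar\Gamma y_1+y_2\tp J_*^{-1}y_2\big)-\mu\,\zeta\tp A\zeta+C\mu^3(\|y\|^2+\|\zeta\|^2)+C\mu^2\|y\|\|\zeta\| .
\]
Now $2\mu^2\|y\|\|\zeta\|\le\mu^{5/2}\|y\|^2+\mu^{3/2}\|\zeta\|^2$. Hence $\dot V\le-2\alpha\mu^2V$ for small $\mu$, with $\alpha$ independent of $\mu$.

Fix such a $\mu$. The nonlinear terms contribute $O(d^3)$ to $\dot V$, which gives the estimate for $a=\epsilon$ when $r_0$ is small. For $a=-\epsilon$ the vector field is $O(d)$, so $\dot V=O(d^2)$.
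\end{IEEEproof}

At high rates, the magnetic torque makes the spin axis precess and the sphere lags behind it. The next proposition shows that the resulting loss of energy does not fade as the rate grows. Let $\hat v=v/\|v\|$, with $\hat v=0$ if $v=0$, and define
\[
\bar u=(b\cdot\hat v)(\hat v\cdot Rb),\qquad H=E-\epsilon(u-\bar u).
\]
Note that $H-E$ is bounded.

\begin{proposition}\label{fast}
For every $\epsilon>0$ there exist $\rho,\delta_0>0$ such that, for all parameters in $\mathcal P$ and all phases, every solution with $a\equiv\epsilon$ and $E(0)\ge\rho$ satisfies $H(1)-H(0)\le-\delta_0$.
\end{proposition}

\begin{IEEEproof}
Otherwise there are solutions on $[0,1]$, indexed by $n$, with $E_n(0)\to\infty$ and $H_n(1)-H_n(0)\ge-1/n$. We pass to subsequences freely. The parameters converge in $\mathcal P$, and the fields converge in $C^1$ to a field $b$ satisfying Assumption \ref{ass}. By (\ref{balance}),
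\begin{equation}\label{deltaH}
H_n(1)-H_n(0)=-c_n\int_0^1\|z_n\|^2dt+\epsilon\Big(\bar u_n(1)-\bar u_n(0)-\int_0^1\partial_tu_n\,dt\Big).
\end{equation}
So $z_n$ is bounded in $L^2$, and by (\ref{inertial}) the increments of $v_n$ and $h_n$ on $[0,1]$ are bounded. At some instant $\|z_n\|\le C$, hence $\|h_n\|\le C(1+\nu_n)$ on $[0,1]$, where $\nu_n=\|v_n(0)\|$. Therefore $\nu_n\to\infty$. We may assume that $e_n=v_n(0)/\nu_n$ tends to a unit vector $e$, and that $h_n/\nu_n$ tends uniformly to a constant vector $\bar h$. Write $w_n=\nu_ne_n+r_n$. The remainder $r_n=z_n+v_n-v_n(0)$ is bounded in $L^2$.

We first identify the spin axis in the body. The vector $\gamma_n=R_n\tp e_n$ satisfies $\dot\gamma_n=-R_n\tp(r_n\times e_n)$. By the Arzel\`a--Ascoli theorem, $\gamma_n$ converges uniformly to a continuous unit vector $\gamma(t)$. Moreover $e_n^\times R_n=(\dot R_n-r_n^\times R_n)/\nu_n$ is bounded, and its integral over any subinterval tends to zero. Hence
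\begin{equation}\label{weak}
R_n=e_n\gamma_n\tp-e_n^\times e_n^\times R_n\ \rightharpoonup\ e\gamma\tp\quad\text{weakly in }L^2 .
\end{equation}
Taking weak limits in $R_n\tp h_n/\nu_n=J_n(\gamma_n+R_n\tp r_n/\nu_n)$ gives $J\gamma=\lambda\gamma$, with $\lambda=e\cdot\bar h$. The eigenvalues of $J$ are simple, so $\gamma$ is constant.

By (\ref{weak}), the integral of $\partial_tu_n$ tends to the increment of $(e\cdot b)(\gamma\cdot b)$ over $[0,1]$. So does $\bar u_n(1)-\bar u_n(0)$. Then (\ref{deltaH}) shows that $z_n\to0$ in $L^2$, and consequently $r_n\to0$ in $L^2$. By (\ref{inertial}) and (\ref{weak}),
\begin{equation}\label{G}
h_n(t)-h_n(0)\to G(t)=\epsilon\int_0^t(\gamma\cdot b)\,e\times b\;d\tau .
\end{equation}
On the other hand, with $\mathcal J_n=R_nJ_nR_n\tp$,
\[
\frac{d}{dt}(\mathcal J_ne_n)=w_n\times\mathcal J_ne_n-\mathcal J_n(w_n\times e_n)=\nu_ne_n\times\mathcal J_ne_n+O(\|r_n\|)=e_n\times h_n+O(\|r_n\|).
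\]
Also $\mathcal J_ne_n=\lambda e_n+R_n(J_n-\lambda I)\gamma_n$ tends uniformly to $\lambda e$. Thus $\int_0^te_n\times h_n\,d\tau\to0$ for every $t\in[0,1]$. Together with (\ref{G}), this shows that $e_n\times h_n(0)$ converges and that $e\times G$ is constant. Therefore $(\gamma\cdot b)\,e\times(e\times b)=0$ on $[0,1]$. By analyticity, $b$ is always orthogonal to $\gamma$ or always parallel to $e$. Both cases contradict Assumption \ref{ass}.
\end{IEEEproof}

We turn to reachability. Call a motion with $a=0$ a \emph{coast}. If $z\equiv0$ during a coast, then $w=v$ and $h$ are constant, and $R(t)=\exp(tw^\times)R(0)$. Hence $\omega$ is constant and $\omega\times J\omega=0$. We call such a state a \emph{steady spin}. For some eigenvalue $\lambda$ of $J$, it satisfies
\begin{equation}\label{spin}
L=(\lambda+j)w,\qquad E=\frac{\|L\|^2}{2(\lambda+j)} .
\end{equation}
A coast conserves $L$. By La Salle's invariance principle, its limit points are steady spins.

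\begin{proposition}\label{reach}
Let the parameters be admissible and let $\epsilon>0$. From every phase and state, every neighborhood of the target can be reached with a piecewise-constant input satisfying $|a|\le\epsilon$.
\end{proposition}

\begin{IEEEproof}
Let $\mathcal R$ be the closure of the set of pairs $(\phi,x)$ reachable with such inputs. By continuity, $\mathcal R$ is forward invariant under all of them.

\emph{Step 1: $\mathcal R$ contains a state of rest.} Sublevel sets of $E$ are compact, so $E$ attains its minimum $E_0$ on $\mathcal R$. Let $Z$ be the set of minimizers, and suppose that $E_0>0$. A coast cannot increase $E$, so $Z$ is forward invariant under coasting and consists of steady spins. On $Z$ we have $\dot E=a\,w\cdot f$, and $a$ may have either sign. Using (\ref{spin}), we conclude that
\begin{equation}\label{critical}
w\cdot f=0\quad\text{and}\quad L\cdot f=0\qquad\text{on }Z.
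\end{equation}

We claim that $f\neq0$ somewhere on $Z$. Consider a coast in $Z$ with $w=\nu e$, where $\nu>0$ and $\|e\|=1$. The vector $\gamma=R\tp e$ is constant. If $f\equiv0$, then by analyticity $Rb\equiv b$ or $Rb\equiv-b$.
\begin{itemize}
\item If $Rb\equiv b$, then $(\gamma-e)\cdot b\equiv0$, so $\gamma=e$. Then $R(t)$ is a rotation about $e$ through a uniformly increasing angle, and $Rb=b$ forces $b$ to be parallel to $e$.
\item If $Rb\equiv-b$, then $(\gamma+e)\cdot b\equiv0$, so $R(t)e=-e$. Then $R(t)$ is the half-turn about $k(t)=\exp(\frac12\nu te^\times)k(0)$, with $k(0)\perp e$, and $Rb=-b$ means that $k(t)\cdot b(t)=0$.
\end{itemize}
Both cases contradict Assumption \ref{ass}, which proves the claim.

Start from a point of $Z$ where $f=f_0\ne0$, with momentum $L_0$, rate $\nu$ and eigenvalue $\lambda$. We have
\[
\frac{d}{dt}(L\cdot f)=a\|f\|^2+L\cdot\dot f .
\]
The last term does not depend on $a$, and it vanishes on $Z$ by (\ref{critical}) and invariance. Applying $a=\epsilon$ for a short time $\tau$ therefore gives
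\[
\|L\|^2=\|L_0\|^2+\epsilon^2\|f_0\|^2\tau^2+O(\tau^3).
\]
Now coast, and take a limit point. It is a steady spin in $\mathcal R$ with this momentum, and its energy lies between $E_0$ and $E_0+O(\tau)$. By (\ref{spin}), for small $\tau$ it has the same eigenvalue $\lambda$. We thus obtain steady spins $(\phi_n,x_n)\in\mathcal R$ with rates $\nu_n>\nu$ and $\nu_n\to\nu$. We may assume that they converge to a point of $Z$ with phase $\phi_*$, attitude $R_*$ and angular rate $\nu e_*$.

Fix an angle $\chi>0$ and a tolerance $\kappa>0$. By almost periodicity, the set of times at which $(\varpi t,\nu t)$ is within $\kappa$ of zero modulo $2\pi$ has bounded gaps. Choose such a time $t_n$ at a bounded distance from $\chi/(\nu_n-\nu)$, and coast from $(\phi_n,x_n)$ for the time $t_n$. The body turns through $\nu_nt_n=\nu t_n+\chi+o(1)$. Let $n\to\infty$ and then $\kappa\to0$. We find that $Z$ contains the steady spin with phase $\phi_*$, rate $\nu e_*$ and attitude $\exp(\chi e_*^\times)R_*$.

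Coasting from these points and using (\ref{critical}), we get
\[
e_*\cdot\big(\exp(\chi e_*^\times)R_*b(t)\times b(t)\big)=0\qquad\text{for all }\chi\text{ and all }t\ge0,
\]
where $b$ has initial phase $\phi_*$. So at each time $b(t)$ is parallel to $e_*$ or to $R_*\tp e_*$. Then $b$ lies in a fixed plane, a contradiction. Hence $E_0=0$.

\emph{Step 2: slow slews.} Let $S$ be the set of attitudes of the states of rest in $\mathcal R$. It is nonempty and closed. By waiting, each such state belongs to $\mathcal R$ with every phase. Define
\[
F(R)=\operatorname{span}\{R\beta(\phi)\times\beta(\phi):\phi\in\mathbb T\},\qquad K(R)=(RJR\tp+jI)^{-1}.
\]
For $\xi\in\mathbb R^3$, let $\Phi_R(\xi)$ be the value at time $1$ of the solution of $X'=(K(X)\xi)^\times X$ with $X(0)=R$. The derivative of $\Phi_R$ at $0$ is $\xi\mapsto(K(R)\xi)^\times R$, so $\Phi_R$ is a diffeomorphism near $0$. We claim that
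\begin{equation}\label{slew}
R\in S\quad\Longrightarrow\quad\Phi_R(F(R))\subset S .
\end{equation}
By analyticity and density, the vectors $Rb(t)\times b(t)$ with $0\le t\le1$ span $F(R)$. So every $\xi\in F(R)$ equals $\int_0^1a_1(t)\,Rb\times b\,dt$ for some piecewise-constant $a_1$. Start at rest and apply $a=\kappa a_1$ on $[0,1]$, with $\kappa$ small. At time $1$ the attitude is $R+O(\kappa)$, the momentum is $L=\kappa\xi+O(\kappa^2)$, and $E=O(\kappa^2)$.

Next coast for the time $1/\kappa$. By (\ref{balance}), $\int\|z\|^2dt=O(\kappa^2)$, so $\int\|z\|\,dt=O(\sqrt\kappa)$ over this coast. Along it we have the identity $w=K(R(t))(L+jz)$. Gronwall's inequality in the slow time $\kappa t$ shows that the final attitude tends to $\Phi_R(\xi)$ as $\kappa\to0$. The final rates are $O(\kappa)$. This proves (\ref{slew}).

\emph{Step 3: the dimension of $F(R)$.} Let $\mathcal Q$ be the space of real quadratic forms that vanish on $\beta(\mathbb T)$. A singular form in three variables is a product of two complex linear forms. By analyticity and Assumption \ref{ass}, no nonzero element of $\mathcal Q$ is singular. Every two-dimensional space of real $3\times3$ matrices contains a nonzero singular matrix, since the determinant is odd. Hence $\dim\mathcal Q\le1$.

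Let $R$ have unit axis $k$ and angle $\vartheta\in(0,\pi]$. A vector $\xi$ is orthogonal to $F(R)$ exactly when the form $q_\xi(y)=\xi\cdot(Ry\times y)$ belongs to $\mathcal Q$. Rodrigues' formula gives
\[
q_\xi(y)=(k\cdot y)(\xi'\cdot y)-\sin\vartheta\,(\xi\cdot k)\|y\|^2,\qquad \xi'=\sin\vartheta\,\xi+(1-\cos\vartheta)\,\xi\times k .
\]
If $\vartheta=\pi$, then $q_\xi$ is singular, so it belongs to $\mathcal Q$ if and only if $\xi\times k=0$. Thus $F(R)=k^\perp$ for a half-turn.

If $\vartheta<\pi$ and $\xi\ne0$, then $\xi'\neq0$, and so $q_\xi\ne0$. The linear map $\xi\mapsto q_\xi$ is therefore injective, and $\dim F(R)\ge2$. Suppose that $\dim F(R)=2$, and let $Q$ be a fixed generator of $\mathcal Q$. Then $k\cdot y$ divides a nonzero form $Q(y)-\lambda\|y\|^2$. That form is singular, so $\lambda$ is an eigenvalue of $Q$. This leaves only finitely many \emph{exceptional} axes $k$. Consequently $F(R)=\mathbb R^3$ on the set $\mathcal G$ of rotations with angle in $(0,\pi)$ and nonexceptional axis. The set $\mathcal G$ is connected and dense in $SO(3)$.

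\emph{Step 4: $I\in S$.} By (\ref{slew}), $S\cap\mathcal G$ is open and closed in $\mathcal G$. If it is nonempty, then $S=SO(3)$ and we are done. Suppose instead that it is empty and that $I\notin S$. Then $S$ lies in the union of the surface of half-turns and finitely many curves. By (\ref{slew}) and Step 3, $S$ contains a surface through each of its points. So $S$ consists of half-turns only.

At the half-turn $R$ about $k$, the angular rates tangent to the surface of half-turns form the plane $k^\perp$. For $R\in S$, (\ref{slew}) therefore forces $K(R)k^\perp=k^\perp$. Since $K(R)$ is symmetric and $R\tp k=k$, the vector $k$ is an eigenvector of $J$. Hence $S$ has at most three points, although it contains a surface. This contradiction completes the proof.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{main}
\emph{(Stabilization without measurements).} Let Assumption \ref{ass} hold, let $\mathcal P$ be a compact set of admissible parameters, and let $\eta_0>0$. There exist $\epsilon^*,\alpha>0$, and for every $0<\epsilon\le\epsilon^*$ there exists $\eta^*>0$, such that for $0<\eta\le\eta^*$ system (\ref{plant}) (\ref{law}) has the following properties for all $(J,j,c)\in\mathcal P$, all $\phi(0)$ and both values of $s(0)$.
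\begin{enumerate}
\item[(a)] For every initial state, with probability one,
\[
\limsup_{t\to\infty}\frac1t\log d(x(t))\le-\frac{\alpha\epsilon}{4}.
\]
\item[(b)] For all $r,\delta>0$ there is $r'>0$ such that $d(x(0))\le r'$ implies $\mathbb P(\sup_{t\ge0}d(x(t))\le r)\ge1-\delta$.
\item[(c)] For all $r,\delta>0$ and every compact set $\mathcal K$ there is $t_1$ such that $x(0)\in\mathcal K$ implies $\mathbb P(\sup_{t\ge t_1}d(x(t))\le r)\ge1-\delta$.
\item[(d)] Almost every realization of $s$, used as a deterministic signal, makes the target Lyapunov stable and attracts almost every initial state to it.
\end{enumerate}
The numbers $r'$ and $t_1$ can be chosen independently of $(J,j,c)\in\mathcal P$, $\phi(0)$ and $s(0)$.
\end{theorem}

\begin{IEEEproof}
Take the constants of Propositions \ref{local} and \ref{fast}.

\emph{Behavior near the target.} Let $\Lambda(t)=\int_0^t(\alpha'\mathbf 1_{s=-1}-\alpha\epsilon\mathbf 1_{s=1})\,d\tau$. Almost surely,
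\[
\frac{\Lambda(t)}t\to\frac{\alpha'\eta-\alpha\epsilon\eta_0}{\eta+\eta_0},
\]
and this limit is at most $-\alpha\epsilon/2$ for small $\eta$. Then $\Lambda^*=\sup_t\Lambda(t)$ is almost surely finite. If $(c_2/c_1)\,d(x(0))^2e^{\Lambda^*}<r_0^2$, Proposition \ref{local} gives
\begin{equation}\label{decay}
d(x(t))^2\le(c_2/c_1)\,d(x(0))^2e^{\Lambda(t)}\qquad\text{for all }t\ge0 .
\end{equation}
This proves (b). It also yields an open neighborhood $U$ of the target from which the event $\mathcal C$ described in (a) has probability at least $1/2$, whatever the phase and polarity.

\emph{Return from high rates.} For an integer $k\ge0$, let $N_k$ be the number of jumps of $s$ in $(k,k+1]$, and let $Y_k=N_k+\mathbf 1_{s(k)=-1}$. Integrating (\ref{balance}) between jumps gives $H(k+1)-H(k)\le C(1+N_k)$ for every state. If $Y_k=0$, then $a\equiv\epsilon$ on the interval. By Proposition \ref{fast}, there is thus a constant $C_1$, independent of $\eta$, such that
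\[
H(k+1)-H(k)\le-\delta_0+C_1Y_k\qquad\text{whenever }E(k)\ge\rho .
\]
The averages of the $Y_k$ tend almost surely to $\eta(1+2\eta_0)/(\eta+\eta_0)$. Decrease $\eta^*$ so that this is less than $\delta_0/C_1$. Since $H$ is bounded below, almost surely $E(k)\le\rho$ for infinitely many $k$.

\emph{Capture.} Fix $(\phi,x)$ with $E\le\rho$. By Proposition \ref{reach}, some input with $|a|\le\epsilon$ steers $x$ into $U$. By first approaching the target closely enough and then coasting, we may take the arrival time to be an integer. The system is affine in $a$, so fast switching with a suitable duty cycle gives an input with values $\pm\epsilon$ that also arrives in $U$. It has finitely many jumps and may start with either sign.

The arrival in $U$ persists under small changes of $(\phi,x)$ and of the jump times. With positive probability, $s$ has the same number of jumps as this input, at nearby times. Cover the compact set $\mathbb T\times\{E\le\rho\}$ by finitely many of the resulting neighborhoods. The Markov property then gives $p_0>0$ such that $\mathcal C$ has probability at least $p_0$ from every point of this set, with either polarity.

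The event $\mathcal C$ is invariant under time shifts. So, almost surely, its conditional probability given the history up to time $k$ is at least $p_0$ for infinitely many $k$. By L\'evy's zero-one law, this conditional probability converges almost surely to the indicator of $\mathcal C$. Hence $\mathbb P(\mathcal C)=1$, which is (a).

\emph{Remaining claims.} Take $r'$ from (b), with $\delta/2$ in place of $\delta$. By (a), for given parameters, phase and initial state there is a time $t$ with $\mathbb P(d(x(t))<r')>1-\delta/2$. By continuous dependence and Fatou's lemma, this inequality persists for nearby data. A finite cover of $\mathcal P\times\mathbb T\times\mathcal K$ and the Markov property give (c). Finally, stability in (d) follows from (\ref{decay}), and attraction follows from (a) and Fubini's theorem.
\end{IEEEproof}

Since $\epsilon$ may be arbitrarily small, any limit on the dipole moment can be met. We next show that neither the damper nor the geometric condition on the field can be dropped.

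\begin{proposition}\label{sharp}
\begin{enumerate}
\item[(i)] Let $c=0$. For every bounded measurable open-loop signal $m_{coils}(t)$, the initial states from which $(R,\omega)\to(I,0)$ form a set of measure zero.
\item[(ii)] Suppose that (\ref{plane}) holds. Then there are admissible parameters and an initial state which does not converge to the target under any open-loop signal that keeps the target an equilibrium.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(i) The torque does not depend on $\omega$, so the flow of $(R,J\omega)$ preserves the product of Haar and Lebesgue measure. If a set of positive measure converged to a point, then by Egorov's theorem a subset of positive measure would converge uniformly. This contradicts conservation of volume.

(ii) Let $e=k_1\times k_2$, and choose an admissible $J$ with eigenvector $e$. Let $R(t)$ be the half-turn about $k_1\cos\sigma t+k_2\sin\sigma t$. Then $R(t)=\exp(2\sigma te^\times)R(0)$ and $R\tp e=-e$, so $w=v=2\sigma e$ defines a steady spin. By (\ref{plane}), $R\tp b=-b$ along it. A signal that keeps the target an equilibrium satisfies $m_{coils}\times b=0$, so it exerts no torque on this spin.
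\end{IEEEproof}

\section{Parameter-free and Piecewise-constant Designs}

The gains in Theorem \ref{main} depend on the uncertainty set $\mathcal P$. This dependence disappears if they are changed in stages, at the price of losing the exponential rate.

\begin{theorem}\label{universal}
\emph{(Unknown spacecraft).} Let Assumption \ref{ass} hold and let $m_{\max}>0$. There is a random open-loop signal with $\|m_{coils}\|\le m_{\max}$, whose distribution depends only on $b$ and $m_{\max}$, such that $d(x(t))\to0$ with probability one for all admissible parameters and all initial states.
\end{theorem}

\begin{IEEEproof}
Let $\mathcal P_1\subset\mathcal P_2\subset\cdots$ be compact sets whose union is the set of admissible parameters. Choose $\epsilon_i,\eta_i$ by applying Theorem \ref{main} to $\mathcal P_i$, with $\epsilon_i\sup\|b\|\le m_{\max}$. We run this law on a stage $[t_i,t_{i+1})$, using independent polarity signals on different stages, with $t_1=0$.

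By (b) there is $r_i>0$ such that, for parameters in $\mathcal P_i$, a stage starting with $d\le r_i$ keeps $d\le1/i$ with probability at least $1-2^{-i}$, whatever its length. Suppose that $t_i$ has been chosen. For parameters in $\mathcal P_i$ and $d(x(0))\le i$, the state $x(t_i)$ lies in a fixed compact set, because $\sqrt E$ grows at most linearly. By (c) we can choose $t_{i+1}\ge t_i+1$ so that, for all these data, $d(x(t_{i+1}))\le r_{i+1}$ with probability at least $1-2^{-i}$.

For any given spacecraft and initial state, both estimates apply for all large $i$. By the Borel--Cantelli lemma, almost surely $d\le1/i$ throughout stage $i$ for all large $i$.
\end{IEEEproof}

Since nothing is measured, the reason given in \cite{celani} for holding the dipole moment constant no longer applies. A digital implementation will hold it nevertheless, and it will use an approximate field model $\hat b$. Consider therefore
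\begin{equation}\label{held}
m_{coils}(t)=\epsilon\,s_k\,\hat b(kT),\qquad kT\le t<(k+1)T,
\end{equation}
where $s_k=s(kT)$ for $kT<t_1$, and $s_k=1$ afterwards.

\begin{theorem}\label{sampled}
\emph{(Piecewise-constant dipole moment).} Let the field, $\mathcal P$ and the gains be as in Theorem \ref{main}. For every compact set $\mathcal K$ and every $\delta>0$ there exist $t_1,\Delta^*,C>0$ with the following property. Suppose that $\|\hat b-b\|\le\Delta$, that an additional torque of norm at most $\Delta$ acts on the body, and that $T+\Delta\le\Delta^*$. Then, for all parameters in $\mathcal P$ and all $x(0)\in\mathcal K$, law (\ref{held}) gives
\[
\limsup_{t\to\infty}d(x(t))\le C(T+\Delta)
\]
with probability at least $1-\delta$.
\end{theorem}

\begin{IEEEproof}
Choose $r>0$ with $4c_2r^2<c_1r_0^2$. By Theorem \ref{main}(c), there is $t_1$ such that the nominal solution has $d(x(t_1))\le r$ with probability at least $1-\delta/2$. There is also $N$ such that, with probability at least $1-\delta/2$, $s$ has at most $N$ jumps before $t_1$.

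Suppose that both events occur. On $[0,t_1]$ the torque perturbation is $O(T+\Delta)$ in $L^1$. By Gronwall's inequality, for small $\Delta^*$ the perturbed solution has $d\le2r$ at the first sampling instant not earlier than $t_1$. From then on, Proposition \ref{local} gives
\[
\dot V\le-\alpha\epsilon V+C(T+\Delta)\sqrt V\qquad\text{while }d\le r_0 .
\]
For small $\Delta^*$ the solution keeps $V\le4c_2r^2$, so it never reaches $d=r_0$. The same inequality gives the asymptotic bound.
\end{IEEEproof}

\section{Case study}\label{case}

On a circular orbit with orbital rate $n$, the dipole model is
\[
b(t)=B_0\big[3(\hat m\cdot\hat r)\hat r-\hat m\big],\qquad \hat r=x_p\cos(nt+\phi_0)+y_p\sin(nt+\phi_0),
\]
where $x_p,y_p$ are orthonormal. In the \emph{aligned} model of \cite{celani}, the unit vector $\hat m$ lies along the Earth's axis. In the \emph{tilted} model of \cite{celani_aa}, it has coelevation $170^\circ$ and turns about that axis at the Earth's rate $\omega_e$.

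\begin{proposition}
Let $n>\omega_e$. For the tilted model, Assumption \ref{ass} holds at every inclination. For the aligned model, it holds if and only if the orbit is neither equatorial nor polar.
\end{proposition}

\begin{IEEEproof}
Let $z_p=x_p\times y_p$, and identify the orbital plane with $\mathbb C$. The projections $m_p$ and $b_p$ of $\hat m$ and $b$ on this plane satisfy
\begin{equation}\label{proj}
b_p=\tfrac12B_0\big(m_p+3\,\overline{m_p}\,e^{2\mathrm i(nt+\phi_0)}\big),\qquad z_p\cdot b=-B_0\,z_p\cdot\hat m .
\end{equation}
In the aligned model, $b$ is constant on an equatorial orbit and planar on a polar one, so the assumption fails there. In all other cases $m_p\not\equiv0$.

First consider $\sigma=0$, that is, $k\cdot b\equiv0$ for a fixed $k$. The part of $b$ with frequencies in $[-\omega_e,\omega_e]$ is $\frac12B_0(I-3z_pz_p\tp)\hat m$. In the tilted model the values of $\hat m$ span $\mathbb R^3$, so $k=0$. In the aligned model, the part with frequency $2n$ forces $k$ to be parallel to $z_p$. Since $z_p\cdot b\neq0$, again $k=0$.

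Now suppose that (\ref{plane}) holds with $\sigma\ne0$. Changing the sign of $k_2$ if necessary, we take $\sigma>0$. Let $\sigma_0\in[-\omega_e,\omega_e]$ be the lowest signed frequency in $m_p$. By (\ref{proj}), the highest frequency in $b$ is $2n-\sigma_0$, and its coefficient is a nonzero multiple of $x_p-\mathrm iy_p$. The highest frequency in (\ref{plane}) then gives $(k_1-\mathrm ik_2)\tp(x_p-\mathrm iy_p)=0$. So $k_1-\mathrm ik_2$ is a combination of $x_p-\mathrm iy_p$ and $z_p$. The coefficient of $z_p$ is zero, because $(k_1-\mathrm ik_2)\tp(k_1-\mathrm ik_2)=0$.

Thus (\ref{plane}) says that $e^{-\mathrm i(\sigma t+\chi)}b_p(t)$ is purely imaginary for some constant $\chi$. The coefficients of the highest and lowest frequencies of $b_p$ must then have equal moduli. By (\ref{proj}) the ratio of these moduli is $3$, a contradiction.
\end{IEEEproof}

The spacecraft of \cite{celani} has $J=\mathrm{diag}[27\ 17\ 25]$ kg\,m$^2$ and flies at an altitude of 450 km with inclination $87^\circ$. Once it is fitted with a damper having any $j>0$ and $c>0$, Theorems \ref{main}--\ref{sampled} apply to it under both field models.

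The average system (\ref{average}) indicates the time scale of the final approach. Here $B_0\approx2.43\cdot10^{-5}$ T. Treating the orbit as polar for this estimate only, the aligned model gives $\bar\Gamma\approx B_0^2\,\mathrm{diag}[\frac{11}8\ \frac52\ \frac98]$. Take $j=3$ kg\,m$^2$, $c=5\cdot10^{-3}$ N\,m\,s and $\epsilon=10^4$ A\,m$^2$/T, so that $\|m_{coils}\|<0.5$ A\,m$^2$. The time constants $2/(\epsilon D_{ii}\bar\Gamma_{ii})$ of (\ref{average}) are then about 34, 8 and 36 hours.

These figures are only indicative. We have not verified that this $\epsilon$ is below $\epsilon^*$, and we report no simulation. The gravity-gradient torque, which is omitted here as in \cite{celani}, would not be a small perturbation for these values.

\section{Conclusion}

A triaxial spacecraft with a passive spherical damper, moving in a known field that satisfies Assumption \ref{ass} and subject to no other external torque, can be brought to any prescribed inertial attitude without measuring attitude, rate or field. Convergence holds with probability one from every initial state, with arbitrarily weak coils, and no time has to be reserved for the magnetometer. The global part of the proof uses compactness. It gives no explicit value for the admissible reversal rate or for the acquisition time, which may be very long. Estimating these quantities, and treating equal principal moments and large environmental torques, remain open.

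\end{document}
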